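\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\LL{\mathbb{L}^2}
\def\cH{\mathcal{H}}

\title{Generalized Sliced Gradient Flows via One Lipschitz Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized Sliced Probability Metrics (GSPMs) give rise to gradient flows for generative modeling. The main theorem of Kolouri, Nadjahi, \c{S}im\c{s}ekli and Shahrampour asserts that these flows are well posed and that their noisy Euler scheme converges at an explicit rate. However, the convergence assertion is false as printed, chiefly because it omits a hypothesis on the noise from the result on which it rests. In this paper, we give a short, self-contained proof of well-posedness and of the corrected convergence bound, with the original constants. We first show that the drift is Lipschitz on the space of square-integrable random vectors. The flow then becomes an ordinary differential equation, and the scheme becomes gradient descent with a relative error. Finally, we show by examples that the corrections cannot be avoided.
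\end{abstract}

\section{Introduction}

A convenient way to compare high-dimensional distributions is to compare their one-dimensional slices. \citet{kolouri2020} built the family of GSPMs on this idea and showed that some of its members are maximum mean discrepancies (MMDs). Their Theorem~1 concerns the associated gradient flows, and has two parts: existence and uniqueness in continuous time, and a convergence rate for a noisy discretization.

The existing proof has two layers. \citet{kolouri2020} verify two regularity estimates for their kernel, one of them through a differentiation lemma for reproducing kernel Hilbert spaces \citep[Lemma~4.34]{steinwart2008}. They then appeal to Propositions~1 and~8 of \citet{arbel2019}, where the flow and the scheme are analyzed separately. Proposition~8 requires the noise to be small compared with the drift, and this requirement was not carried over. More recently, \citet{chen2025} extended the analysis to finitely many particles, reading their version of the requirement as a Polyak--{\L}ojasiewicz inequality, and \citet{kang2026} proved related descent estimates by interpolating between measures.

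In this paper, we replace both layers by a direct argument. We differentiate the explicit feature map instead of the kernel, and we work with random vectors instead of their laws. One Lipschitz estimate for the drift then gives the existence of the flow, the descent inequality, and the size of the error caused by the noise. The proof uses only calculus and basic facts on ordinary differential equations. It needs no reproducing kernel theory, Wasserstein calculus, or existence theorem for McKean--Vlasov equations.

The individual devices are not ours. Lifting a functional to random vectors is due to Lions \citep[see][Ch.~5]{carmona2018}, and has been developed for Wasserstein evolutions by \citet{cavagnari2023} and \citet{fornasier2026}. Gradient descent with relative errors is classical \citep{polyak1987}, as are freezing the nonlinear field \citep{dobrushin1979} and proving uniqueness for a linear continuity equation by duality \citep[\S8.1]{ambrosio2008}. The noise condition, and the one-step decrease it yields, belong to \citet{arbel2019}. Our contribution is the short route through these ideas.

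Finally, we stress that we do not prove the convergence bound exactly as printed, since it is false. Section~\ref{sec:flows} lists the changes, and Section~\ref{sec:examples}, which the proof does not use, gives the counterexamples.

\section{Preliminaries}

Let $(f_\theta)_{\theta\in\Omega_\theta}$ be real functions on $\R^d$, jointly measurable in $(\theta,x)$, and let $d\theta$ be a probability measure on $\Omega_\theta$, such as the uniform one. Given a smoothing function $\phi=\phi_\sigma$, the smoothed slice of a probability measure $p$ is
\[
p_\theta=\int\phi(\cdot-f_\theta(x))\,p(dx).
\]
Slices are compared in $E=L^2(\R,\nu)$, where $\nu$ is a $\sigma$-finite measure, typically Lebesgue measure on $\R$ or on an interval. A linear operator $A$ on $E$ defines the GSPM
\begin{equation}\label{eq:gspm}
\zeta^2(p,q)=\int_{\Omega_\theta}\|Ap_\theta-Aq_\theta\|_E^2\,d\theta .
\end{equation}

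We write $|\cdot|$ for the Euclidean norm and $[X]$ for the law of $X$. The square-integrable random vectors in $\R^d$ form a Hilbert space $\LL$, with $\langle Y,Z\rangle=\E[Y\cdot Z]$ and norm $\|\cdot\|_2$.

{\bf Ordinary differential equations:} Let $b(t,z)$ be a continuous vector field on a Banach space that is $K$-Lipschitz in $z$. By the Picard--Lindel\"of theorem, $\dot z=b(t,z)$ has exactly one global solution through each initial point \citep{deimling1977}. In $\R^d$, the map $S_{s,t}$ sending the position at time $s$ to the position at time $t$ is $e^{K|t-s|}$-Lipschitz. If moreover $\nabla_xb$ exists and is continuous, then $S_{s,t}(x)$ is $C^1$ in $(s,t,x)$ \citep[Ch.~V]{hartman1964}.

\section{GSPMs and MMDs}

Put $\cH=L^2(\Omega_\theta;E)$, fix a target $q$, and define
\[
\Phi(x)=\bigl(\theta\mapsto A\phi(\cdot-f_\theta(x))\bigr)\in\cH,
\qquad h_p=\int\Phi\,d(p-q).
\]
Then \eqref{eq:gspm} reads
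\begin{equation}\label{eq:embed}
\zeta(p,q)=\|h_p\|_\cH,\qquad \zeta(p,p')=\|h_p-h_{p'}\|_\cH .
\end{equation}
This is the observation of \citet{kolouri2020} that $\zeta$ is the MMD with kernel $k(x,y)=\langle\Phi(x),\Phi(y)\rangle_\cH$.

\section{GSPM Gradient Flows}\label{sec:flows}

The drift that decreases $\frac12\zeta^2(\cdot,q)$ is
\begin{equation}\label{eq:v}
v(x,p)=\nabla_x\int k(z,x)\,(q-p)(dz)=-D\Phi(x)^*h_p ,
\end{equation}
where $*$ denotes the adjoint. It defines the McKean--Vlasov equation and the continuity equation
\begin{gather}
X_t=X_0+\int_0^t v(X_s,[X_s])\,ds,\qquad X_0\sim p_0,\label{eq:mv}\\
\partial_tp_t+\operatorname{div}\bigl(v(\cdot,p_t)\,p_t\bigr)=0.\label{eq:ce}
\end{gather}
As usual, a solution of $\partial_t\rho_t+\operatorname{div}(b\rho_t)=0$ starting at $p_0$ is a weakly continuous curve of probability measures such that
\begin{equation}\label{eq:weak}
\int g(T,\cdot)\,d\rho_T-\int g(0,\cdot)\,dp_0
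=\int_0^T\!\!\int(\partial_tg+b\cdot\nabla g)\,d\rho_t\,dt
\end{equation}
for all $T>0$ and $g\in C^1_c([0,T]\times\R^d)$. Smooth test functions give the same notion, by approximation.

The noisy Euler scheme with step size $\eta>0$, noise levels $\beta_n\ge0$ and independent standard Gaussian vectors $U_n$ is
\begin{equation}\label{eq:euler}
X_{n+1}=X_n+\eta V_n,\qquad V_n=v(X_n+\beta_nU_n,p_n),\qquad p_n=[X_n].
\end{equation}
We abbreviate $\zeta_n=\zeta(p_n,q)$ and work under three regularity conditions.

\begin{condition}\label{c1}
The operator $A$ is bounded, with norm $\|A\|_{op}$.
\end{condition}

\begin{condition}\label{c2}
Each gradient $\nabla f_\theta$ is bounded by $G_f$ and is $G_f$-Lipschitz.
\end{condition}

\begin{condition}\label{c3}
The function $\phi$ is $C^1$, and the maps $s\mapsto\phi(\cdot-s)$ and $s\mapsto\phi'(\cdot-s)$ from $\R$ to $E$ are bounded by $G_\phi$ and are $G_\phi$-Lipschitz.
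\end{condition}

\citet{kolouri2020} write the bounds of Condition~\ref{c3} pointwise, but use them in the norm of $E$ in their Lemma~2. If $\nu$ is a probability measure, the pointwise bounds imply ours with the same constant. If $\nu$ has finite mass $M$, they do so with $\sqrt M\,G_\phi$. For Lebesgue measure on $\R$, pointwise bounds do not even ensure that $\phi\in E$, so we read them in norm. They then hold whenever $\phi,\phi',\phi''$ have $L^2$ norms at most $G_\phi$.

The constants in the theorem are the original ones:
\[
L=(G_f^2+G_f)G_\phi^2\|A\|_{op}^2,\qquad
\lambda^2=2d\,\|A\|_{op}^2G_\phi^2G_f^2(1+G_f^2).
\]

\begin{theorem}\label{thm}
Assume Conditions~\ref{c1}--\ref{c3}, and let $p_0,q$ be any probability measures on $\R^d$.
\begin{enumerate}
\item[(i)] Given $X_0\sim p_0$, equation \eqref{eq:mv} has a unique solution. Its laws $(p_t)_{t\ge0}$ form the unique solution of \eqref{eq:ce} starting at $p_0$. If $p_0$ has a density, or a finite second moment, then so does each $p_t$.
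\item[(ii)] For all step sizes and noise levels, the scheme \eqref{eq:euler} satisfies
\begin{equation}\label{eq:step}
\zeta_{n+1}^2\le\zeta_n^2-\eta(2-3\eta L)\|V_n\|_2^2+2\eta\lambda\beta_n\zeta_n\|V_n\|_2 .
\end{equation}
If $3\eta L\le1$ and
\begin{equation}\label{eq:noise}
2\lambda\beta_i\zeta_i\le\|V_i\|_2\tag{N}
\end{equation}
for all $i<n$, then
\begin{equation}\label{eq:rate}
\zeta(p_n,q)\le\zeta(p_0,q)\exp\Bigl(-2\lambda^2\eta(1-3\eta L)\sum_{i=0}^{n-1}\beta_i^2\Bigr).
\end{equation}
In particular, $\zeta(p_n,q)\to0$ if $3\eta L<1$, \eqref{eq:noise} holds at every step, and $\sum_i\beta_i^2=\infty$.
\end{enumerate}
\end{theorem}

The complete proof follows the references. Part (i) contains the first assertion of the original theorem, and needs neither its moment assumption nor the positivity of $A$. Part (ii) amends the second assertion in four ways.

{\bf Noise level:} Condition \eqref{eq:noise} is exactly the hypothesis of \citet[Proposition~8]{arbel2019} that the printed statement omits. Without it, both the rate and the convergence can fail (Sections~\ref{ex1} and~\ref{ex2}).

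{\bf Step size:} The printed statement does not restrict $\eta$. For $3\eta L>1$ its bound asserts no decrease, and it can fail even under \eqref{eq:noise} (Section~\ref{ex3}).

{\bf Last index:} The printed sum includes $\beta_n^2$, although $p_n$ does not depend on $\beta_n$. That version can also fail under \eqref{eq:noise} (Section~\ref{ex3}). If \eqref{eq:noise} holds at step $n$ too, it is true up to a factor $e^{1/24}<1.05$. Indeed, $\|V_n\|_2\le\sqrt L\,\zeta_n$ by Lemma~\ref{lem:lip} below. So either $\zeta_n=0$, or $4\lambda^2\beta_n^2\le L$ and the extra term in the exponent has size at most $\frac12\eta L(1-3\eta L)\le\frac1{24}$.

{\bf Sign:} The printed drift is the negative of \eqref{eq:v}, and we use the sign of \citet{arbel2019}. With the printed sign, \eqref{eq:noise} and $3\eta L\le 1$ make $\zeta_n$ nondecreasing, by \eqref{eq:taylor} and \eqref{eq:error} below. Part (i) and its proof hold for either sign.

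\section{Counterexamples}\label{sec:examples}

Take $d=1$, linear slices $f_\theta(x)=\theta x$ with $\theta=\pm1$, and Lebesgue measure $\nu$. Let $\phi$ be a smooth even probability density that is positive exactly on $(-\frac12,\frac12)$. With $G_\phi=\max_{j\le2}\|\phi^{(j)}\|_\infty$, Condition~\ref{c3} holds both pointwise and in norm. The operators below are orthogonal projections, so all three printed conditions hold. They commute with reflection, so $\zeta(p,q)=\|A(\phi*p-\phi*q)\|_E$.

In the first two examples, $q$ is uniform on $[-1,0]$ and $p_0$ is uniform on $[R+1,R+2]$, and the sign of $v$ plays no role. Related far-field obstructions for energy kernels appear in \citet{rosenzweig2026}.

\subsection{First example: no noise schedule gives the printed rate}\label{ex1}

Let $A=id$. Fix any $\eta<1/(3L)$ and any schedule with $\sum_i\beta_i^2=\infty$. Choose $n$ so that the exponential in \eqref{eq:rate} is less than $1/\sqrt2$. By Lemma~\ref{lem:lip}, $|v|\le2G_\phi\sqrt L$. Hence, for $R=2G_\phi\sqrt L\,\eta n$, both $p_0$ and $p_n$ are carried by $[1,\infty)$. The functions $\phi*p_0$ and $\phi*p_n$ are then orthogonal to $\phi*q$, and the first is a translate of it. Therefore
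\[
\zeta_n\ge\|\phi*q\|_E=\zeta_0/\sqrt2,
\]
which contradicts the printed bound.

\subsection{Second example: the scheme need not converge to the target}\label{ex2}

Let $A$ be multiplication by the indicator of $[-\frac12,\frac12]$, and let $\beta_i^2=1/(i+1)$. Both $\Phi$ and $v(\cdot,p)$ vanish on $[1,\infty)$. A particle therefore never moves unless $\beta_iU_i<-R$ for some $i$. This event has probability at most $\delta_R=\sum_{i\ge0}e^{-R^2(i+1)/2}$. Thus, for all $n$,
\[
\zeta_n\ge\|A(\phi*q)\|_E-G_\phi\delta_R ,
\]
and the right side is positive for large $R$.

\subsection{Third example: step size and last index}\label{ex3}

Let $A=id$, $\kappa=\phi*\phi$, $q=\delta_0$ and $p_0=\delta_x$, where $0<x<1$ and $\epsilon:=\kappa'(x)\ne0$. Then
\[
\zeta_0^2=2\kappa(0)-2\kappa(x),\qquad V_0=\kappa'(x+\beta_0U_0)-\kappa'(\beta_0U_0).
\]
For large $\eta$, the noiseless step to $x+\eta\epsilon$ leaves $[-1,1]$ and gives $\zeta_1^2=2\kappa(0)>\zeta_0^2$. By continuity, a small $\beta_0>0$ satisfies \eqref{eq:noise} and violates \eqref{eq:rate} at $n=1$.

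For the index, put $\gamma=\kappa''(0)^2/(8\lambda^2\kappa(0))>0$, and define $\beta_0=\beta_1$ by $4\lambda^2\beta_0^2\zeta_0^2=(1+\gamma)\epsilon^2$. As $x\uparrow1$ through points with $\epsilon\neq0$, Taylor expansion gives $V_0=\epsilon-\kappa''(0)\beta_0U_0+o(\epsilon)$ in $\LL$. We can thus fix $x$ with
\[
\epsilon\,\E V_0<(1+\gamma)\epsilon^2<\|V_0\|_2^2 .
\]
Then \eqref{eq:noise} holds strictly at step $0$, and by continuity at step $1$ when $\eta$ is small. By \eqref{eq:taylor}, $\zeta_1^2=\zeta_0^2-2\eta\epsilon\,\E V_0+O(\eta^2)$. The printed bound requires $\zeta_1^2\le\zeta_0^2-2\eta(1+\gamma)\epsilon^2+O(\eta^2)$, which fails for small $\eta$.

\section{Conclusion}

As a function of a random vector, half the squared GSPM has a $3L$-Lipschitz gradient. This accounts for the well-posedness of the flow and for the factor $1-3\eta L$ in the rate. Condition \eqref{eq:noise} ensures that the noise changes this gradient by at most half the norm of the noisy drift. The resulting guarantee is conditional, since \eqref{eq:noise} depends on the trajectory, and regularity of $A$, $f_\theta$ and $\phi_\sigma$ cannot replace it.

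\section*{Supplementary Material}

Put $a=\|A\|_{op}G_\phi$ and $c=a(G_f+G_f^2)$. The definitions of $L$ and $\lambda$ give
\[
ac=L,\qquad aG_f\le\sqrt L,\qquad c\sqrt d\le\lambda,
\]
the last because $(1+G_f)^2\le2(1+G_f^2)$.

\begin{lemma}\label{lem:lip}
The map $\Phi$ is $C^1$, with $\|\Phi\|\le a$ and $\|D\Phi\|\le\sqrt L$. Hence $\zeta\le2a$ and $|v(x,p)|\le\sqrt L\,\zeta(p,q)$. Moreover,
\begin{equation}\label{eq:key}
|v(x,p)-v(y,p')|\le c\,\zeta(p,q)\,|x-y|+\sqrt L\,\zeta(p,p').
\end{equation}
\end{lemma}

\begin{proof}
By Conditions~\ref{c1} and~\ref{c3} and the fundamental theorem of calculus, the curve $\psi(s)=A\phi(\cdot-s)$ in $E$ has derivative $-A\phi'(\cdot-s)$. Both $\psi$ and $\psi'$ are bounded by $a$ and are $a$-Lipschitz. For each $\theta$, the derivative of $\psi\circ f_\theta$ is $\psi'(f_\theta(x))\nabla f_\theta(x)^\top$. By Condition~\ref{c2}, it is bounded by $aG_f$ and has Lipschitz constant at most $aG_f^2+aG_f=c$. The first-order Taylor remainder at increment $z$ is thus at most $c|z|^2/2$, uniformly in $\theta$. So $\Phi$ is differentiable in $\cH$ and obeys the same bounds. Now \eqref{eq:key} follows from \eqref{eq:embed} and
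\[
v(y,p')-v(x,p)=\bigl(D\Phi(x)-D\Phi(y)\bigr)^*h_p+D\Phi(y)^*(h_p-h_{p'}).\qedhere
\]
\end{proof}

The next lemma is classical. It is needed only for the assertion about \eqref{eq:ce}, and we prove it for completeness.

\begin{lemma}\label{lem:linear}
Let $b(t,x)$ be a bounded continuous field on $\R^d$ that is $K$-Lipschitz in $x$, with flow $S$. Then $(S_{0,t})_\#p_0$ is the only solution of $\partial_t\rho_t+\operatorname{div}(b\rho_t)=0$ starting at $p_0$.
\end{lemma}

\begin{proof}
It is a solution by the chain rule. For uniqueness, mollify $b$ in $x$ to obtain a bounded $K$-Lipschitz field $b^\varepsilon$ with $|b-b^\varepsilon|\le\varepsilon$ and a $C^1$ flow $S^\varepsilon$. Given $u\in C_c^\infty(\R^d)$, set $g(t,x)=u(S^\varepsilon_{t,T}(x))$. Then $g\in C_c^1([0,T]\times\R^d)$, $\partial_tg+b^\varepsilon\cdot\nabla g=0$, and $|\nabla g|\le e^{KT}\|\nabla u\|_\infty$. By \eqref{eq:weak}, every solution $\rho$ satisfies
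\[
\Bigl|\int u\,d\rho_T-\int g(0,\cdot)\,dp_0\Bigr|\le\varepsilon\,Te^{KT}\|\nabla u\|_\infty .
\]
Since $g$ does not depend on $\rho$, letting $\varepsilon\to0$ shows that any two solutions agree at time $T$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm}}

For a random vector $X$, write $B(X)=v(X,[X])$. For $Z\in\LL$, we have
\[
\zeta([X+Z],[X])=\bigl\|\E[\Phi(X+Z)-\Phi(X)]\bigr\|_\cH\le\sqrt L\,\|Z\|_2 .
\]
Since $c\,\zeta\le2ac=2L$, estimate \eqref{eq:key} gives
\begin{equation}\label{eq:3L}
\|B(X+Z)-B(X)\|_2\le3L\|Z\|_2 .
\end{equation}

{\bf Part (i):} By \eqref{eq:3L} and the Picard--Lindel\"of theorem, $\dot X_t=B(X_t)$ has a unique solution in $X_0+\LL$ starting at $X_0$. As $v$ is bounded, any pathwise solution of \eqref{eq:mv} solves this equation by Fubini's theorem. This proves uniqueness for \eqref{eq:mv}.

For any weakly continuous curve $\rho$, the field $b(t,x)=v(x,\rho_t)$ is bounded and $2L$-Lipschitz in $x$. It is continuous in $t$ because $z\mapsto D\Phi(x)^*\Phi(z)$ is bounded and continuous. So Lemma~\ref{lem:linear} applies to it. Let $Y^\rho_t=S_{0,t}(X_0)$ be its trajectory from $X_0$.

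First take $\rho_t=p_t:=[X_t]$. Both $X$ and $Y^p$ solve the Lipschitz equation $\dot Y_t=v(Y_t,p_t)$ in $X_0+\LL$, so they coincide. Hence $Y^p$ solves \eqref{eq:mv} pathwise, and $(p_t)$ solves \eqref{eq:ce}. Next let $\rho$ be any solution of \eqref{eq:ce} starting at $p_0$. Lemma~\ref{lem:linear} gives $[Y^\rho_t]=\rho_t$. Thus $Y^\rho$ solves \eqref{eq:mv}, and $\rho_t=p_t$.

Densities are preserved because $S_{0,t}$ has a Lipschitz inverse. Second moments remain finite because $X_t-X_0$ is bounded.

{\bf Part (ii):} Let $F(X)=\|h_{[X]}\|_\cH^2$. Differentiating under the expectation, which is allowed since $D\Phi$ is bounded, we obtain
\[
\frac{d}{ds}F(X+sZ)=2\bigl\langle h_{[X+sZ]},\E[D\Phi(X+sZ)Z]\bigr\rangle_\cH=-2\langle B(X+sZ),Z\rangle .
\]
Integrating over $s\in[0,1]$ and using \eqref{eq:3L},
\begin{equation}\label{eq:taylor}
\bigl|F(X+Z)-F(X)+2\langle B(X),Z\rangle\bigr|\le3L\|Z\|_2^2 .
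\end{equation}
Estimate \eqref{eq:key}, with $p=p'=p_n$ and $\|U_n\|_2=\sqrt d$, also controls the noise:
\begin{equation}\label{eq:error}
\|V_n-B(X_n)\|_2\le c\sqrt d\,\beta_n\zeta_n\le\lambda\beta_n\zeta_n .
\end{equation}
Hence $\langle B(X_n),V_n\rangle\ge\|V_n\|_2^2-\lambda\beta_n\zeta_n\|V_n\|_2$, and \eqref{eq:taylor} with $X=X_n$ and $Z=\eta V_n$ yields \eqref{eq:step}.

If $3\eta L\le1$, applying \eqref{eq:noise} twice to \eqref{eq:step} gives
\[
\zeta_{i+1}^2\le\zeta_i^2-\eta(1-3\eta L)\|V_i\|_2^2
\le\bigl(1-4\lambda^2\eta(1-3\eta L)\beta_i^2\bigr)\zeta_i^2 .
\]
Using $1-s\le e^{-s}$, iterating over $i<n$ and taking square roots proves \eqref{eq:rate}. \qed

\end{document}
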